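# Log-Star Convergence of the Information Bottleneck Algorithm for Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Vera, Rey Vega and Piantanida learn a representation shared by several tasks with a Blahut–Arimoto type iteration. Under a concavity condition, they bound its error after $N$ steps by $O(1/N)$. This paper shows how little of that guarantee survives without the condition. We construct sources in which all tasks have the same noiseless binary label, and on which the iteration with a binary representation converges to the global optimum from almost every start. From a uniformly random start, its error nevertheless decays as $2^{-\Theta(\log^*N)}$. Accuracy $\varepsilon$ thus costs a tower of exponentials of height $\Theta(\log(1/\varepsilon))$, on a source of size polynomial in $1/\varepsilon$. The result holds for a whole interval of multipliers, for empirical distributions of i.i.d. samples, and under small relative errors in every step. Two further examples show that larger representation alphabets do not restore an elementary bound, and that under concavity the $1/N$ bound is sharp in both exponent and constant.

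## I. Introduction

Many learning criteria based on mutual information are optimized by alternating between an encoder and the distributions it induces. Each step improves the objective, and the usual concern is that the limit may be only a local optimum. When a run does converge to the global optimum, one may still ask how long it takes.

We study this question for the algorithm of Vera, Rey Vega and Piantanida [1]. They treat multi-task learning as an *Information Bottleneck* (IB) problem [2] in which the task index is side information at the decoder. They obtain global convergence at rate $1/N$ when the start and the optimum lie in a common component of a superlevel set on which the objective is concave. In practice they recommend a few restarts.

### A. Related work

For capacity and rate-distortion problems, the algorithms of Arimoto [3] and Blahut [4] have error $O(1/N)$ [3], [5]. Finer asymptotics for capacity are given in [6]. The closest work on the IB is that of Agmon *et al.* [7], who describe slowing down near critical values of the multiplier. Bruno and Vaccaro [8] prove that the IB is NP-hard, which does not address the duration of runs that succeed.

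Iteration lower bounds are known for other nonconvex methods. They are exponential for $k$-means [9] and gradient descent [10], and reach doubly exponential size for softmax policy gradient [11] and for follow-the-regularized-leader in potential games [12]. We borrow from [10], [11] the plan of a chain in which each stage lengthens the wait at the next. We also use the principle from monotone dynamical systems that exceptional starts are rare along ordered lines [13].

Section IV uses the proximal view of Blahut–Arimoto updates [14] and the description of an encoder by its posteriors [15]. Sharpness of the $1/N$ bound for general Bregman gradient methods was proved in [16], with a specially constructed kernel.

### B. Our contribution

We prove a non-elementary lower bound for the algorithm of [1], together with an upper bound that matches the height of the tower up to a constant factor. To our knowledge, no superpolynomial bound was known for an IB iteration that converges to the global optimum.

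The main construction needs no critical multiplier and no exact relation among the probabilities. With side information, the log-odds of the encoder can move away from zero geometrically, yet return only at bounded speed. An input that sinks for $t$ steps therefore needs $e^{\Omega(t)}$ steps to recover, and meanwhile the next input continues to sink.

Section II states the main result and Section III proves it. Section IV treats larger representations and the concave case, with proofs in the Appendices. Section V concludes.

## II. Problem Definition and Main Result

### A. Notation and conventions

Alphabets are finite and logarithms are natural. We write $[s]_\pm=\max\{\pm s,0\}$. The relation $a\asymp a'$ means that $a/a'$ lies between two positive constants. Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(k+1)=2^{\operatorname{tow}(k)}$, and let $\log^*N$ be the least $k$ with $\operatorname{tow}(k)\ge N$.

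### B. The objective and the iteration

A source $P_{XYZ}$ describes an input $X$, a label $Y$ and a task $Z$. An encoder $P_{U|X}$ produces $U$ from $X$ alone. For $\lambda\in(1/2,1)$ define

$$f(\lambda,P_{U|X})=\lambda I(Y;U|Z)-(1-\lambda)I(X;U|Z),$$

and let $V_\lambda$ be its maximum over encoders with any finite alphabet. With $\gamma=(2\lambda-1)/\lambda$, Algorithm 1 of [1] is

$$P^{(t+1)}(u|x)\propto\exp\sum_{y,z}P(y,z|x)\Big[\gamma\log P^{(t)}(x|z,u)+\log P^{(t)}(u|y,z)\Big].\tag{1}$$

We run it without a stopping test and study the error $\Delta_N=V_\lambda-f(\lambda,P^{(N)}_{U|X})$.

The *concavity condition* requires a start with full support, lying in a path component of a superlevel set of $f$ that contains an optimum $P^*_{U|X}$ and on which $f$ is concave. Under this condition, [1, Appendix D] gives

$$\Delta_N\le\frac{\lambda}{N}\,\mathbb E_X\,\mathcal D\big(P^*_{U|X}\,\|\,P^{(0)}_{U|X}\big).\tag{2}$$

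### C. Main result

Let $\mathcal U=\{+1,-1\}$ and $\theta_x=\log[P(+1|x)/P(-1|x)]$. A *random start* draws the probabilities $P^{(0)}(+1|x)$ independently and uniformly from $(0,1)$.

**Definition 1 (Admissible instance).** Given an interval $\mathcal I$, a source $P_n$ and $\epsilon>0$, an admissible instance consists of:

- a multiplier $\lambda\in\mathcal I$;
- a source $P$ with $P_n/2\le P\le 2P_n$ entrywise;
- a fixed array of errors $|\xi_x(t)|\le\epsilon$, where $\xi_x(t)$ is added to $\theta_x$ after step $t$.

The iteration and $\Delta_N$ are computed with $\lambda$ and $P$. The exact algorithm is the case $\xi=0$.

**Theorem 1.** *For every compact interval $\mathcal I\subset(1/2,1)$ there are $\epsilon,b,B>0$ with the following property. For each $n\ge B$ there is a source $P_n$ with $2n+4$ inputs, $6n+8$ tasks, a binary label $Y=g(X)$, and all nonzero probabilities at least $b/n$, such that every admissible instance satisfies:*

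1. *From almost every start, the encoder converges to $U=Y$ or to $U=-Y$. Both attain $V_\lambda$.*
2. *From a random start, with probability at least $1-e^{-\sqrt n}$,*
$$\Delta_N\ge 2^{-B\log^*N}\qquad\text{for all }2\le N\le\operatorname{tow}(\lfloor b\log n\rfloor).$$
3. *From a random start, with probability at least $0.99$,*
$$\Delta_N\le B\,2^{-b\log^*N}\qquad\text{for all }N\ge 1.$$
4. *On a nonempty open set of starts whose entries are all at least $b$, one has $\Delta_N\ge b$ for all $N\le\operatorname{tow}(\lfloor n/8\rfloor)$.*

Taking $n$ polynomial in $1/\varepsilon$ gives the tower of height $\Theta(\log(1/\varepsilon))$. By claim 2, even $e^{\sqrt n/2}$ restarts are unlikely to help.

**Remark 1.** By the Chernoff bound, the empirical distribution of $O(n\log n)$ or more i.i.d. samples from $P_n$ is admissible with probability at least $1-1/n$. The theorem therefore covers training on sampled data. Our lower-bound proofs also apply to $H(Y|U,Z)$ under $P_n$, and hence to the excess test cross-entropy of every decoder.

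## III. Algorithm Analysis

In this section $c,C$ are positive constants depending only on $\mathcal I$. We fix $\kappa>0$ sufficiently small in terms of them, and put $\epsilon=\kappa^6$ and $\Lambda=\log(10/\kappa^2)$. The constants $b,B$ may also depend on $\kappa$. Constants may change from line to line, but never depend on $n$ or on the instance.

### A. The source

There are four *hub* inputs: the *anchors* $A_+,A_-$ and their helpers $T_+,T_-$. Their labels are their subscripts. The other inputs form $n$ *cells* $\{S_j,R_j\}$, and both inputs of cell $j$ have label $(-1)^j$. Let $A(j)$ be the anchor whose label is opposite to that of cell $j$.

Each input has a task in which it appears alone, with mass $n$ for a hub input and mass $1$ otherwise. The remaining tasks have two inputs.

| Task | Masses of the two inputs | Labels |
|---|---|---|
| $A_+,A_-$ | $n,\ n$ | differ |
| $A_\pm,T_\pm$ | $\kappa n,\ \kappa^3n$ | agree |
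| $A_\mp,T_\pm$ | $\kappa^2n,\ \kappa^2n$ | differ |
| $A(j),R_j$ | $\kappa^2,\ \kappa^2$ | differ |
| $A(j),S_j$ | $\kappa^3,\ \kappa^3$ | differ |
| $S_j,R_j$ | $\kappa^4,\ \kappa^4$ | agree |
| $R_j,S_{j+1}$ for $j<n$ | $\kappa^5,\ \kappa^5$ | differ |

Dividing by the total mass, which is $\Theta(n)$, defines $P_n$. We call a two-input task *repulsive* if its labels differ and *attractive* if they agree. The tasks in the last row are *chain tasks*.

A repulsive task has objective $(2\lambda-1)I(Y;U|Z=z)$, and an attractive one has objective $-(1-\lambda)I(X;U|Z=z)$. The encoders $U=\pm Y$ maximize all of these at once. Hence

$$V_\lambda-f=(2\lambda-1)H(Y|U,Z)+(1-\lambda)\sum_{z\text{ attractive}}P(z)\,I(X;U|Z=z).\tag{3}$$

### B. The iteration in terms of margins

Let $\sigma(s)=1/(1+e^{-s})$, and define

$$\phi_\pi(s,s')=s-\sigma^{-1}\big(\pi\sigma(s)+(1-\pi)\sigma(s')\big)=\log\frac{1+\pi e^{s'}+(1-\pi)e^{s}}{\pi+(1-\pi)e^{s'-s}+e^{s'}}.\tag{4}$$

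Consider a task $z=\{x,x'\}$ with $\pi=P(x|z)$, and let $\bar\theta$ be the log-odds of $U$ given $z$. By Bayes' rule, its contribution to the new $\theta_x$ in (1) is $P(z|x)$ times $\gamma(\theta_x-\bar\theta)+\theta_x$ if it is repulsive. It is $P(z|x)$ times $\gamma(\theta_x-\bar\theta)+\bar\theta$ if it is attractive. A one-input task contributes $P(z|x)\theta_x$.

Define the *margin* $v_x=g(x)\theta_x$ and its increment $\dot v_x=v_x(t+1)-v_x(t)$. Absorbing a sign into $\xi$, we obtain

$$\dot v_x=\sum_{\text{repulsive}}w_{xx'}\,\phi(v_x,-v_{x'})-\sum_{\text{attractive}}w_{xx'}\,\phi(v_x,v_{x'})+\xi_x.\tag{5}$$

Here $w_{xx'}$ equals $\gamma P(z|x)$ in the first sum and $(1-\gamma)P(z|x)$ in the second, and the index $\pi$ is suppressed.

Up to factors $c$ and $C$, the weight $w_{xx'}$ is the tabulated mass of $x$, divided by $n$ if $x$ is in the hub. All two-input tasks have $\min\{\pi,1-\pi\}\ge\kappa^2/5$. Repulsive tasks have $\pi\in[1/5,4/5]$.

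**Lemma 1.** *The following properties hold.*

1. *The function $\phi$ is odd, $0\le\partial_s\phi\le1$, and $\partial_{s'}\phi\le0$. Its value lies between $0$ and $s-s'$, and $\phi_\pi(s,s')+\phi_{1-\pi}(-s',-s)=s-s'$.*
2. *Always $-[s]_--\Lambda\le\phi(s,s')\le[s]_++\Lambda$. If $ss'\le0$, then $|\phi(s,s')-s|\le\Lambda$.*
3. *If $\pi\in[1/5,4/5]$ and $s-s'\ge1$, then $\phi(s,s')\ge c\,(1+\min\{[s]_+,s-s'\})$.*

*Proof:* The quantity $\bar s=s-\phi$ is the log-odds of a mixture. It is odd, increases in both arguments, and lies between them. The last expression in (4) increases in $s$. Together with the definition, these facts give claim 1.

Put $\pi_0=\min\{\pi,1-\pi\}$. If $ss'\le0$, the mixture lies in $[\pi_0/2,1-\pi_0/2]$. If $s,s'\ge0$, its complement is at least $\pi_0e^{-\min\{s,s'\}}/2$. Using oddness for the remaining case,

$$|\bar s-\operatorname{median}(s,s',0)|\le\log(2/\pi_0).$$

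This proves claim 2. In claim 3 it gives $\phi\ge\min\{[s]_+,s-s'\}-\log10$. Moreover, the ratio in (4) is then at least

$$\min\big\{(\pi+(1-\pi)/e)^{-1},\ \pi+(1-\pi)e\big\}\ge1+c.$$

The two bounds together give claim 3. ∎

The weights at each input sum to at most $1$. By claim 1, the update (5) therefore **preserves the coordinatewise order** of margin vectors. It is also symmetric under $(v,\xi)\mapsto(-v,-\xi)$, so every statement below has a version with all signs reversed.

### C. Lower bounds

Define the *depth* of cell $j$ as $d_j=-\max\{v_{S_j},v_{R_j}\}$.

**Lemma 2.** *There is an integer $D$, independent of $n$ and of the instance, such that:*

1. *If $d_j(t)\ge0$, then $d_j(t+1)\ge d_j(t)-1$.*
2. *If cells $j-k,\dots,j+k$ all start at depth at least $D$, then $d_j(t)\ge0$ for $t\le D\operatorname{tow}(k)$.*

*Proof:* Suppose $d_j\ge0$. To bound the next margins from above, we may raise both current margins of the cell to $-d_j$. The attractive term then vanishes. By Lemma 1, the repulsive terms and the error add at most $C\kappa^2\Lambda\le1$. This proves claim 1.

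If also $d_{j-1},d_{j+1}\ge0$, the chain term at each input of the cell is at most $w(-d_j+\Lambda)$, where $w\ge2r:=c\kappa^5$. Thus

$$d_j(t+1)\ge(1+2r)\,d_j(t)-1.\tag{6}$$

Take $D=\lceil1/r\rceil$, so that $(1+r)^D\ge2$. We prove claim 2 by induction on $k$. The case $k=0$ follows from claim 1.

For a window of radius $k+1$, the induction hypothesis keeps $d_{j\pm1}\ge0$ until time $t_k=D\operatorname{tow}(k)$. Until then, (6) multiplies $d_j$ by at least $1+r$ per step. Therefore

$$d_j(t_k)\ge D(1+r)^{t_k}\ge D\operatorname{tow}(k+1),$$

and claim 1 completes the induction. ∎

*Proof of Theorem 1, claims 2 and 4:* Suppose that at time $N$ at least $pn$ even cells have $v_{R_j}\le0$, and at least $pn$ even cells have $v_{R_j}\ge0$. Whatever the sign of $v_{A_-}$, at least $pn$ tasks $\{A_-,R_j\}$ then satisfy $\theta_{A_-}\theta_{R_j}\ge0$.

In such a task, both inputs give probability at least $1/2$ to the same value of $U$. Every decoder errs with probability at least $1/10$, so $H(Y|U,Z=z)\ge c$. By (3),

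$$\Delta_N\ge bp.\tag{7}$$

For claim 2, fix $1\le k\le b\log n$. Choose at least $n/(12k)$ disjoint windows of $2k+1$ cells with even centers. For each sign, the probability that all initial margins in a window have that sign and size at least $D$ is $q^{4k+2}$, where $q=\sigma(-D)$.

For small $b$ and large $n$, the expected number of such windows is at least $n^{2/3}$. The actual number is at least half its mean, except with probability $e^{-n^{2/3}/8}$. A union bound over $k$ and both signs leaves failure probability at most $e^{-\sqrt n}$. With $k=\log^*N$, Lemma 2 and (7) give

$$\Delta_N\ge b\,q^{4k+2}/(24k)\ge2^{-Bk}.$$

For claim 4, start the margins of cells $j\le n/2$ in $(D,D+1)$, those of the other cells in $(-D-1,-D)$, and those of the hub in $(-1,1)$. Lemma 2 with $k=\lfloor n/8\rfloor$ gives (7) with $p=1/10$. ∎

### D. Convergence analysis

Set $\rho_x=\kappa^2$ for $x\in\{T_\pm,R_j\}$ and $\rho_x=\kappa^3$ for $x=S_j$. By Lemma 1,

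$$|\dot v_x|\le C\Lambda\rho_x(1+|v_x|).\tag{8}$$

We say that $x'$ *leads* $x$ if $v_{x'}\ge1+[v_x]_-$. A repulsive task with a leading neighbor contributes at least $c\,w_{xx'}(1+[v_x]_+)$ to (5).

**Lemma 3.** *Let $x\in\{T_\pm,S_j,R_j\}$ be led by the anchor of opposite label. Then $\dot v_x\ge c\rho_x(1+[v_x]_+)$ in each of these cases:*

1. *$x=T_\pm$, or $v_x\ge0$;*
2. *$x=S_j$, and either $j=1$ or $R_{j-1}$ leads $S_j$;*
3. *$x=R_j$ and $v_{S_j}\ge0$.*

*Proof:* The task with that anchor supplies the stated amount. Every other two-input task at $x$ has weight at most $C\kappa\rho_x$. By claim 2 of Lemma 1, the other terms and the error can be absorbed by reducing $c$, except for a possible loss of $C\kappa^5[v_x]_-$ from a chain task.

In case 1 this loss is absent. In case 2 the chain term is absent or positive. In case 3, with $v_x<0$, the attractive term is at least $w([v_x]_--\Lambda)$ with $w\asymp\kappa^4$, which outweighs the loss. ∎

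**Definition 2.** A run *settles by time $t_0$* if, possibly after reversing all signs,

$$v_{A_\pm}(t)\ge(1+c_1\sqrt\kappa)^{t-t_0}\quad\text{and}\quad v_{T_\pm}(t)\ge0\qquad\text{for all }t\ge t_0.$$

Here $c_1>0$ is the constant in (10) below.

**Lemma 4.** *For every $\alpha>0$ there is $t_0\ge1$, independent of $n$ and of the instance, such that a random start settles by time $t_0$ with probability at least $1-\alpha$.*

*Proof:* Put $\Sigma=v_{A_+}+v_{A_-}$ and $M=1+\max|v_{A_\pm}|$. The task $\{A_+,A_-\}$ contributes terms $w_\pm\phi_\pm$ with $c\le w_\pm\le1$. By Lemma 1, both $\phi_\pm$ have the sign of $\Sigma$, and their sum is $\Sigma$. The remaining terms at an anchor $A$ have total size at most $C\Lambda\kappa(1+|v_A|)$. Hence

$$|\dot M|\le|\Sigma|+C\Lambda\kappa M,\qquad \dot\Sigma\ge c\Sigma-C\Lambda\kappa M\ \text{ if }\Sigma\ge0.\tag{9}$$

It follows that the cones $\pm\Sigma\ge\sqrt\kappa M$ are invariant, and that $|\Sigma|$ grows geometrically inside them. Outside them, $M$ grows by a factor of at most $1+2\sqrt\kappa$ per step.

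*Entering a cone.* Choose $L$ so that all four initial hub margins lie in $[-L,L]$ with probability at least $1-\alpha/2$. Take two such starts that differ only in $v_{A_+}$, by $\delta>0$. Their runs remain ordered.

Consider the difference between their values of $\Sigma$. The task $\{A_+,A_-\}$ increases it by at least a fraction $c$ per step. Other repulsive tasks do not decrease it, and attractive tasks decrease it by at most a fraction $C\kappa$. If neither run has entered a cone by time $t$, then, after reducing $c$,

$$(1+c)^t\delta\le2(1+L)(1+2\sqrt\kappa)^t.$$

With the other coordinates fixed, the values of $v_{A_+}(0)$ that avoid the cones until time $t$ thus form a set whose diameter tends to zero uniformly. The density of $v_{A_+}(0)$ is at most $1/4$. So, with probability at least $1-\alpha$, the hub starts in $[-L,L]^4$ and enters a cone by a time $t_1(\alpha)$. Assume that it is the positive cone.

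*Inside the cone.* Call a time bounded if it is bounded in terms of $\alpha$, $\kappa$ and $\mathcal I$. By (8) and (9), hub margins are bounded at bounded times. After a bounded time, $\Sigma\ge1$ permanently. By Lemma 1, the task $\{A_+,A_-\}$ then contributes at least $c+c\sqrt\kappa[v_A]_+$ at each anchor $A$. Therefore

$$v_A\ge0\quad\Longrightarrow\quad\dot v_A\ge c_1\sqrt\kappa\,(1+v_A).\tag{10}$$

At least one anchor, say $A_+$, has nonnegative margin. By (8) and (10), it permanently leads $T_-$ after a bounded time. Lemma 3 then makes $v_{T_-}$ permanently nonnegative after a further bounded time. From then on, while $v=v_{A_-}<0$,

$$\dot v\ge c+c\kappa|v|-C\kappa^2|v|-C\Lambda\kappa\ge c/2.$$

The second term comes from the task with $T_-$, and the third from the other repulsive tasks. So (10) applies to $A_-$ after a bounded time. Finally, Lemma 3 applies to $T_+$ as it did to $T_-$. ∎

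**Lemma 5.** *Suppose that a run settles by time $t_0\ge1$ with positive sign, and let $\tau\ge t_0$.*

1. *If $x$ is not an anchor and $v_x(\tau)\ge0$, then $1+v_x(t)\ge(1+c\rho_x)^{t-\tau}$ for $t\ge\tau$.*
2. *Suppose that $j=1$ or $v_{R_{j-1}}(\tau)\ge0$, and that the initial margins of cell $j$ lie in $[-\tau,\tau]$. Then both margins of cell $j$ are nonnegative from time $\exp\exp(B\tau)$ on.*

*Proof:* Claim 1 follows from case 1 of Lemma 3.

For claim 2, the anchors grow at rate at least $c_1\sqrt\kappa$, and $R_{j-1}$, if present, grows at rate at least $c\kappa^2$. By (8), $1+|v_{R_j}|$ and $1+|v_{S_j}|$ grow at rates at most $C\Lambda\kappa^2$ and $C\Lambda\kappa^3$, respectively. So from time $B\tau$ on, $A(j)$ leads both inputs of the cell and $R_{j-1}$ leads $S_j$.

By case 2 of Lemma 3, $v_{S_j}$ now rises by at least $c\kappa^3$ per step from a value above $-e^{B\tau}$. It is nonnegative by a time $\tau'\le e^{B\tau}$, with a larger $B$. At that time $|v_{R_j}|\le e^{B\tau'}$, and case 3 finishes the proof. ∎

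*Proof of Theorem 1, claims 1 and 3:* By Lemma 4, almost every start settles. Lemma 5 and induction on $j$ show that all margins then tend to infinity with the same sign. This proves claim 1.

For claim 3, take $t_0$ from Lemma 4 with $\alpha=0.005$. Call a cell a *positive seed* if both its initial margins are at least $t_0$, and define negative seeds likewise. By Lemma 2, a seed keeps its sign until time $t_0$.

Call cell $j$ *$k$-good* if the following two conditions hold:

- The cells $\max\{1,j-k\},\dots,j$ have all initial margins in $[-k,k]$.
- Either $j\le k$, or those cells include a seed of each sign.

A cell fails to be $k$-good with probability at most $Be^{-2bk}$. Let $\zeta_k$ be the fraction of cells that fail. Markov's inequality applied to $\sum_ke^{bk}\zeta_k$ shows that, with probability at least $0.995$, we have $\zeta_k\le Be^{-bk}$ for all $k$.

Assume that this event holds and that the run settles by $t_0$, say with positive sign. For a $k$-good cell, begin with $\tau=t_0+k$ at a positive seed or at the left end, and apply Lemma 5 at most $k$ times. For large $\tau$ we have $\exp\exp(B\tau)\le2^{2^{2^\tau}}$. Hence, for an integer $B$, the margins of the hub and of every $k$-good cell exceed $k$ from time $\operatorname{tow}(4k+B)$ on.

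In a task containing only such inputs, $U\ne Y$ has probability at most $e^{-k}$. Its entropy or information term in (3) is therefore at most $2e^{-k/2}$. The other tasks have total probability at most $C\zeta_k$. Thus $\Delta_N\le Be^{-bk}$ for $N\ge\operatorname{tow}(4k+B)$, which is claim 3. ∎

## IV. Further Examples

### A. The objectives that tasks can express

Let $\eta(s)=s\log s$. The next lemma says that every signed combination of informations $I(X;U)$, taken under different input laws, is a multi-task objective up to scale.

**Lemma 6.** *Let $\Psi(p)=\sum_kc_k\,\eta(\langle a_k,p\rangle)$ be a finite sum, with nonzero $a_k\in\mathbb R_{\ge0}^{\mathcal X}$ and $\sum_kc_ka_k=0$. For $\lambda\in(1/2,1)$ and every small $h>0$, there is a source with uniform $X$ and binary $Y$ such that, for every $\mathcal U$,*

$$f=\frac{\lambda h}{|\mathcal X|}\Big[\sum_u\Psi(P(u|\cdot))-\Psi(\mathbf 1)\Big].$$

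*On this source, (1) becomes*

$$P^{(t+1)}(u|x)\propto P^{(t)}(u|x)\exp\big\{h\,\partial_x\Psi(P^{(t)}(u|\cdot))\big\}.\tag{11}$$

*Proof:* See Appendix A. ∎

### B. Larger representation alphabets

One bit is optimal in Theorem 1, but one might hope that spare values of $U$ always accelerate the algorithm. A second construction, which does need exact weights and exact arithmetic, rules this out.

**Theorem 2.** *For rational $\lambda\in(1/2,1)$ there are $b,B>0$ with the following property. For each $n\ge8$, some empirical distribution of at most $Bn$ examples with binary labels has $V_\lambda\ge b$ and satisfies, for every $|\mathcal U|\ge2$:*

1. *$\Delta_N\to0$ from every start with positive entries and pairwise distinct rows $P^{(0)}(\cdot|x)$.*
2. *$\Delta_N\ge V_\lambda/2$ for all $N\le\operatorname{tow}(\lfloor n/4\rfloor)$, from every start with $|\log(|\mathcal U|P^{(0)}(u|x))|\le b$ for all $u,x$.*

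*Proof:* See Appendix B. ∎

### C. The concave case

**Theorem 3.** *Fix $\lambda\in(1/2,1)$. The following examples exist with binary $X$, $Y$ and $U$, and satisfy the concavity condition.*

1. *For every integer $k\ge1$, there are a source and a start with $\Delta_N\asymp N^{-1-1/k}$.*
2. *For every $\alpha>0$, there is a source on which, for every large $N$, some start makes $\Delta_N$ at least $1-\alpha$ times the right side of (2).*

*Proof:* See Appendix C. ∎

## V. Conclusions

The bound (2) cannot be improved in its exponent or its constant. Its concavity condition cannot be replaced by global convergence from almost every start: the time to reach a fixed accuracy then has no elementary bound in the size of the source.

The results are asymptotic, and the constants in Theorem 1 are far from practical. Its perturbations preserve the zeros of the source, and its errors are relative. Smoothing the source or flooring the encoder probabilities is therefore not covered. We leave open whether a construction as stable as that of Theorem 1 can work for all $|\mathcal U|$ at once, and whether a tower bound holds for a single task.

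## Appendix A: Proof of Lemma 6

For a nonnegative vector $a$ of total mass $|a|$, let $I_a$ be $|a|\,I(X;U)$ under the input law $a/|a|$. Expanding the mutual informations and using $\sum_kc_ka_k=0$ gives

$$\sum_u\Psi(P(u|\cdot))-\Psi(\mathbf 1)=-\sum_kc_kI_{a_k}.$$

A task with input masses $a$ and a constant label contributes $-(1-\lambda)I_a$ to the unnormalized objective. If its binary label instead splits $a=a'+a''$ into parts with disjoint supports, it contributes

$$(2\lambda-1)I_a-\lambda(I_{a'}+I_{a''}).$$

Since $I_a=0$ on one-point supports, induction on the support size realizes every real multiple of $I_a$ by finitely many tasks. Realize each $-c_kI_{a_k}$ in this way. Add one-input tasks until every input has mass $1/(\lambda h)$, and normalize.

Finally, $f/\lambda=I(U;Y,Z)-\gamma I(U;Z)-(1-\gamma)I(U;X)$. Differentiating shows that (1) multiplies $P(u|x)$ by $\exp\{(\lambda P(x))^{-1}\partial f/\partial P(u|x)\}$ and renormalizes. This is (11). ∎

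## Appendix B: Proof of Theorem 2

*Construction.* Let $J(m)=\frac12[\eta(1+m)+\eta(1-m)]$ and $\varphi(m)=J(m/2)-4J(m/4)$. The series of $\varphi$ consists of the terms $m^4,m^6,\dots$, with positive coefficients. Write $\delta_aF(s)=F(s+a)-F(s-a)$, and put

$$m=\frac{p-q}{p+q},\qquad m'=\frac{p'-q'}{p'+q'},\qquad y=p'-q',\qquad M=p+q+p'+q'.$$

Define

$$\Phi(p,q)=(p+q)\varphi(m),\qquad\Gamma(p,q,p',q')=(\delta_p\delta_q\delta_y^2\eta)(3M).$$

Both have the form required by Lemma 6. For $\Gamma$ this follows by expanding the differences. For $\Phi$ it follows from

$$(p+q)J(\rho m)=\sum_\pm\eta\Big(\tfrac{1\pm\rho}2p+\tfrac{1\mp\rho}2q\Big)-2\eta\Big(\tfrac{p+q}2\Big).\tag{12}$$

Take $n$ pairs of inputs, with encoder rows $p_j(\cdot),q_j(\cdot)$. For a small rational absolute constant $\kappa$, apply Lemma 6 to

$$\Psi=\sum_{j=1}^n\Phi(p_j,q_j)-\kappa\sum_{j=2}^n\Gamma(p_{j-1},q_{j-1},p_j,q_j).$$

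The same rational tasks repeat along the chain. So $h$ can be rational and independent of $n$, and the source is an empirical distribution of $O(n)$ examples.

*Estimates.* Direct differentiation gives

$$\partial_p\Phi=\varphi+(1-m)\varphi',\qquad\partial_q\Phi=\varphi-(1+m)\varphi'.$$

Their difference is $2\varphi'(m)$, and their sum lies in $[-Cm^4,0]$.

Since $\eta''''(s)=2/s^3$ and all arguments lie in $[M,5M]$, the integral form of finite differences gives $\Gamma=pqy^2G$, with $G\asymp M^{-3}$ and $|\nabla G|\le CM^{-4}$. Thus $0\le\Gamma\le C\sqrt{pq}$, and $\nabla\Gamma$ is bounded. Also, $\partial_p\Gamma$, $\partial_q\Gamma$ and $(\partial_{p'}+\partial_{q'})\Gamma$ are $O(m'^2)$. Moreover,

$$(\partial_{p'}-\partial_{q'})\Gamma=4(\delta_p\delta_q\delta_{2y}\eta')(3M)\asymp pqy/M^3,$$

$$(\partial_p-\partial_q)\Gamma=-2(\delta_{p-q}\delta_y^2\eta')(3M)\asymp-(p-q)y^2/M^3.$$

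Because $\Gamma\ge0$ and $\varphi\le\varphi(1)$, we have $V_\lambda=\lambda h\varphi(1)$. It is attained when each pair has rows with disjoint supports.

Let $\ell_j(u)=\log(p_j(u)/q_j(u))$. Up to an additive term independent of $u$, one step multiplies $\ell_j(u)$ by

$$1+h(a_j+\kappa e_j-\kappa d_j).\tag{13}$$

The three coefficients depend on $u$ and are nonnegative and bounded. They satisfy $a_j\asymp\ell_j^2$ when $|\ell_j|\le1$, and

$$e_j\le C\ell_{j+1}^2,\qquad d_j\asymp\frac{p_{j-1}q_{j-1}}{M^3}\cdot\frac{p_j-q_j}{\ell_j}\le\frac{p_{j-1}q_{j-1}}{M^2},$$

with $d_1=e_n=0$. For small $h$, (13) is at least $1/2$. Let $\omega_j=\max_u\ell_j-\min_u\ell_j$ and $\omega_{n+1}=0$. Note that $\min_u\ell_j\le0\le\max_u\ell_j$.

*Claim 1.* Let $\beta_j=\sum_u\sqrt{p_jq_j}$. With expectation under $(p_j+q_j)/2$, we have $\frac12\mathbb Em_j^2\le1-\beta_j\le\mathbb Em_j^2$. Hence $\sum_u\Phi(p_j,q_j)\ge c(1-\beta_j)^2$.

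By Jensen's inequality and Euler's identity, the logarithms of the pair's two normalizers in (11) sum to at least $h\sum_u\Phi-Ch\kappa$. Since $(\partial_p+\partial_q)\Phi\le0$,

$$\beta_j(t+1)\le\beta_j(t)\exp\{-c_2h(1-\beta_j(t))^2+Ch\kappa\}$$

for an absolute $c_2>0$. If $1-\beta_j\ge\kappa^{1/3}$ at some time, it follows that $\beta_j(t)=O(e^{-c_2ht/2})$.

Suppose that $j$ is the first pair for which this never happens. Since $|\nabla\Phi|\le C|m|^3$, its log-normalizers are always $O(h\kappa^{1/3})$. Put $\ell_0=\kappa^{1/15}$. If $\ell_j(u)\ge\ell_0$, then both $\ell_j(u)$ and $\log p_j(u)$ increase by at least $h(c\ell_0^4-C\kappa^{1/3})>0$. This would continue forever, contradicting $p_j(u)\le1$. By symmetry, $|\ell_j|<\ell_0$ at all times.

Each $p_j(u)$ therefore loses at most a factor $e^{Ch\kappa^{1/5}}$ per step. So $\max_ud_j\le C\beta_{j-1}^2/\min_up_j(u)^2$ is summable in time. By (13),

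$$\omega_j(t+1)\ge\omega_j(t)\big(1-h\kappa\max_ud_j\big)+ch\,\omega_j(t)^3.$$

Since $\omega_j(0)>0$, this sequence is bounded away from zero, and hence tends to infinity. That contradicts $\omega_j\le2\ell_0$. Thus all $\beta_j\to0$, which gives $\sum_u\Gamma\to0$ and $f\to V_\lambda$.

*Claim 2.* Constants may now depend on $h$ and $\kappa$. Let $\nu_j$ be the maximum minus the minimum of $\log(p_jq_j)$ over $u$. Call pair $j$ *flat* if $\omega_j,\nu_j\le1$. Its entries are then within a factor $e$ of $1/|\mathcal U|$. If pairs $j-1$ and $j$ are both flat, then $d_j\ge c$. So, for a constant $r\in(0,1/2)$, a flat pair obeys

$$\omega_j(t+1)\le\omega_j\big(1+C\omega_j^2+C\omega_{j+1}^2-2r\,\mathbf 1\{j>1\text{ and pair }j-1\text{ is flat}\}\big),$$

$$\nu_j(t+1)\le\nu_j+C\omega_j^2+C\omega_{j+1}^2.$$

Initially $\omega_j,\nu_j\le\delta:=4b$. Let $\tau_0=0$, and let $\tau_j$ be the first time at which some pair $i\ge j$ is not flat. For small $\delta$, induction on $t\le\tau_j$ gives

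$$\omega_i(t)\le\delta(1-r)^t,\qquad\nu_i(t)\le\delta+C\delta^2/r\le2\delta\qquad(i>j).\tag{14}$$

Thus the pair that fails at time $\tau_j$ is pair $j$.

Suppose $\tau_{j-1}$ is finite, and put $s=\delta(1-r)^{\tau_{j-1}}$. At that time $\omega_j\le s$ and $\nu_j\le2\delta$, and $\omega_{j+1}\le s$ from then until $\tau_j$. While $\omega_j\le2s$, each step adds at most $Cs^2$ to $\log\omega_j$ and to $\nu_j$. Hence

$$\tau_j\ge c/s^2\ge c\,\delta^{-2}\,2^{r\tau_{j-1}}.$$

For small $\delta$ this gives $r\tau_j\ge2^{r\tau_{j-1}}$, so $\tau_{k+1}\ge\operatorname{tow}(k)$. For $N\le\operatorname{tow}(k)$, (14) and $\varphi(m)\le m^4\varphi(1)$ yield $f\le V_\lambda\big((k+1)/n+\delta^4\big)$. Take $k=\lfloor n/4\rfloor$. ∎

## Appendix C: Proof of Theorem 3

Let $\psi$ be a linear combination of $J(\rho_im)$ for distinct $\rho_1,\dots,\rho_d\in(0,1)$. By (12), Lemma 6 applies to $\Psi(p,q)=(p+q)\psi(m)$. It gives $f=\lambda h\,\mathbb E\psi(m_U)$, where $m_u=\mathbb E[X|U=u]$ for uniform $X=\pm1$. A symmetric encoder, with posterior means $\pm m$, evolves by

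$$\operatorname{artanh}m(t+1)=\operatorname{artanh}m(t)+h\psi'(m(t)).\tag{15}$$

By partial fractions, for any polynomial $R$ and $d\ge\deg R+2$ we can arrange

$$\psi''(m)=\frac{(s^2-m^2)R(m^2)}{\prod_i(1-\rho_i^2m^2)},\qquad\psi(0)=\psi'(0)=0.$$

If $R\ge0$ on $[0,1]$, then $\psi$ is concave on $[s,1]$. The set $\mathcal K$ of binary encoders with $m_{+1}\ge s$ and $m_{-1}\le-s$ is closed, convex, and disjoint from its relabeled copy $\mathcal K'$. On it, $f$ is a sum of perspectives of concave functions and is therefore concave. The concavity condition thus holds whenever the superlevel set of the start lies in $\mathcal K\cup\mathcal K'$.

*Claim 1.* Take $R(m^2)=(m^2-1/4)^{2k}$. By continuity, choose $s\in(0,1/2)$ so that $\psi'(1/2)=0$. Then $1/2$ is the unique maximizer of $\psi$ on $[0,1]$. By compactness, sufficiently high superlevel sets lie in $\mathcal K\cup\mathcal K'$.

Start symmetrically, slightly below $1/2$. By (15), $e=1/2-m$ obeys $e(t+1)=e(t)-(c+o(1))e(t)^{2k+1}$. Hence $e(N)\asymp N^{-1/(2k)}$ and $\Delta_N\asymp e(N)^{2k+2}\asymp N^{-1-1/k}$.

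*Claim 2.* Take $s=1/20$. Use polynomial approximation for $R>0$, and then choose the $\rho_i$ small. In this way we can make $\psi'$ rise to nearly $2$ on $[0,s]$, stay near $2$ until just before $1/2$, and stay near $-1$ from just after $1/2$. We may thus ensure that $|\psi'|\le3$, that $\psi(1)\ge1/3$, and that the maximizer $m^*$ satisfies

$$\psi(m^*)-\psi(1)\ge(1-\alpha/2)(1-m^*)|\psi'(1)|.$$

Since $\mathbb Em_U=0$, every binary encoder has $\mathbb E\psi(m_U)\le3\,\mathbb E|m_U|\le6\min_u|m_u|$. The set $\{f\ge\lambda h\psi(1)\}$ therefore lies in $\mathcal K\cup\mathcal K'$.

Start symmetrically at $\operatorname{artanh}m(0)=Nh|\psi'(1)|+\sqrt N$, which lies in this set for large $N$. Since $\psi'\ge\psi'(1)$ on $[0,1]$, (15) gives $m(N)\to1$ as $N\to\infty$. Consequently

$$\Delta_N\to\lambda h\big(\psi(m^*)-\psi(1)\big),\qquad\frac\lambda N\,\mathbb E_X\mathcal D\big(P^*_{U|X}\|P^{(0)}_{U|X}\big)\to\lambda h(1-m^*)|\psi'(1)|.$$

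Comparing the two limits proves the claim. ∎
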